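# Attainable Spectra of Local Granger Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Granger causality attaches to a bivariate locally stationary process two functions of time and frequency, one for each direction. We ask which pairs of functions arise in this way. For uncorrelated innovations and smooth positive pairs with finitely many crossover frequencies, we obtain a necessary and sufficient condition, which is checked by finding the roots of one determinant. The condition appears to be new even for stationary processes. When the spectrum is continuous in time, a further, topological obstruction arises, whatever the correlation of the innovations: a band of strong feedback cannot sweep from frequency $0$ to frequency $\pi$ unless one of the two causalities vanishes somewhere. This characterizes the compact sets on which strong feedback can be prescribed, and it gives a sharp lower bound for the instantaneous correlation. We also exhibit smooth pairs that are attainable, but only by processes with many structural breaks.

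*Keywords:* local Granger causality, locally stationary processes, inverse problem, Blaschke products, structural breaks.

## 1 Introduction

Granger causality (Granger, 1969) measures how much one time series helps to predict another. Geweke (1982) and Hosoya (1991) decomposed it over frequencies. The resulting spectra are widely used in neuroscience, where the two directions are usually plotted side by side (Ding et al., 2006). Their interpretation has been debated by Stokes and Purdon (2017) and Faes et al. (2017), and their behavior under filtering and sampling was studied by Solo (2015).

Liu, Taniguchi and Ombao (2021) extended these measures to the locally stationary processes of Dahlhaus (2000). Each direction is then described by a surface $\mathrm{FGC}(u,\lambda)$ over rescaled time $u$ and frequency $\lambda$. In their analysis of stock prices they integrated the two surfaces over frequency, obtained a curve in the plane, and used its topology to look for structural change. This suggests two questions. Which pairs of surfaces can occur? If each time slice of a pair belongs to some stationary process, does the pair belong to a process that evolves continuously? To the best of our knowledge, neither question has been considered.

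In this paper, we answer the first question for uncorrelated innovations, and we answer the second in the negative. The integrated curve turns out to be unrestricted, while the two surfaces constrain each other. We define an explicit nonnegative integer $\iota(u)$ and prove that a pair is attainable exactly when $\iota$ vanishes identically. The realizing process may have finitely many jumps. These cannot always be avoided, because a winding number prevents the region of strong feedback from crossing the time-frequency rectangle. Thus the topology of the causality surfaces can force a structural break.

Our arguments draw on several classical ideas. The representation of a bivariate process as a feedback loop is treated in Gevers and Anderson (1981). The gain-phase relation and the zero count come from Bode (1945) and Nyquist (1932). With a single band of strong feedback, our criterion becomes the usual phase-margin condition. With several bands, one has to optimize over all-pass factors of arbitrary degree, and this is the main step.

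The closest analytic work we know is Glader and Wegert (2008), who reduce Riemann-Hilbert problems with circular target curves to the Nehari problem. Our target circles degenerate into lines at the crossover frequencies, and we obtain a finite formula directly. The formula uses a determinant of the type of Löwner (1934), orthogonal bases of the type of Clark (1972), and boundary interpolation by Blaschke products (see Semmler and Wegert, 2006).

The paper is arranged as follows. Section 2 expresses the causality spectra through the spectral factor. Section 3 states the main results, Section 4 gives two examples, and Section 5 concludes. The results of Section 3 are proved in Appendix A, using the matrix lemmas of Appendix B.

### 1.1 Notations

The open unit disk is $\mathbb D$. A holomorphic function on $\mathbb D$ is called *real* if its Taylor coefficients are real. The algebra of absolutely convergent Fourier series is $\mathcal W$, and $\mathcal W_+$ is its holomorphic part. The conjugate function of a periodic function $v$ is
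$$\tilde v(\lambda)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}v(\mu)\cot\frac{\lambda-\mu}2\,d\mu .$$
For a smooth, positive, even, periodic $g$, let $\mathcal O[g]$ be the outer function with boundary values $g\exp(\mathrm i\,\widetilde{\log g})$. It is real, smooth and zero-free on $\overline{\mathbb D}$. A *Blaschke product* is a unimodular constant times finitely many factors $(z-\alpha)/(1-\bar\alpha z)$ with $\alpha\in\mathbb D$. Finally, $l(j)=1$ for $|j|\le1$ and $l(j)=|j|\log^{1+\eta}|j|$ otherwise, for a fixed $\eta>0$.

## 2 Local Granger Causality Spectra

Let $X_{t,T}=\sum_{j\in\mathbb Z}A_{t,T}(j)\epsilon_{t-j}$ be bivariate, where the $\epsilon_t$ are i.i.d. with mean zero and identity covariance. We assume that there are real matrix functions $A(\cdot,j)$ on $[0,1]$ with
$$\sup_u\|A(u,j)\|+V\bigl(A(\cdot,j)\bigr)+T\sup_t\|A_{t,T}(j)-A(t/T,j)\|\le C/l(j),\tag{2.1}$$
where $V$ is the total variation. The time-varying spectral density is
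$$f(u,\lambda)=\frac1{2\pi}A(u,\lambda)A(u,\lambda)^*,\qquad A(u,\lambda)=\sum_jA(u,j)e^{\mathrm ij\lambda}.$$
We call the process *regular* if the eigenvalues of $f$ are bounded away from zero.

A positive definite matrix function with entries in $\mathcal W$ has a factor with entries in $\mathcal W_+$ that is invertible on $\overline{\mathbb D}$. This factor is unique up to a constant unitary matrix (Gohberg and Krein, 1958). Hence, for a regular process,
$$f(u,\lambda)=\frac1{2\pi}\Lambda(u,e^{\mathrm i\lambda})\Lambda(u,e^{\mathrm i\lambda})^*,\qquad \det\Lambda(u,z)\ne0\quad(z\in\overline{\mathbb D}).$$
We normalize $\Lambda(u,0)$ to be lower triangular with positive diagonal. Then $\Lambda(u,\cdot)$ is real, by uniqueness. Let $\rho(u)$ be the correlation coefficient of the innovation covariance $\Lambda(u,0)\Lambda(u,0)^\top$, and put $s=(1-\rho^2)^{1/2}$.

Write $F_1=\mathrm{FGC}^{(2\to1)}$ and $F_2=\mathrm{FGC}^{(1\to2)}$ for the causality spectra of Liu et al. (2021). They are computed from the stationary process with spectral density $f(u,\cdot)$, as follows. The *companion process* is the part of the innovation of the second component that is orthogonal to the innovation of the first. Let $g$ be the spectral density of the projection of the first component onto the companion process. Then $F_1=\log\{f_{11}/(f_{11}-g)\}$, and $F_2$ is defined symmetrically. The local Granger causalities are $(2\pi)^{-1}\int F_i(u,\lambda)\,d\lambda$.

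Let $v_1=(1,0)$ and $v_2=(\rho,s)$ be the directions of the rows of $\Lambda(u,0)$. Let $v_1^\perp=(0,1)$ and $v_2^\perp=(-s,\rho)$. Write the $i$th row of $\Lambda(u,z)$ as $p_iv_i+q_iv_i^\perp$.

**Proposition 2.1.** *We have $q_i(u,0)=0$ and*
$$e^{F_i(u,\lambda)}-1=\left|\frac{q_i(u,e^{\mathrm i\lambda})}{p_i(u,e^{\mathrm i\lambda})}\right|^2,\tag{2.2}$$
$$\det\Lambda=s(p_1p_2+q_1q_2)+\rho(p_1q_2-q_1p_2).\tag{2.3}$$

*Proof.* The stationary process is obtained by applying the filter $\Lambda$ to its orthonormal innovations $e_t$. The innovation of component $i$ is a multiple of $v_ie_t$, and the corresponding companion process is a multiple of $v_i^\perp e_t$. Therefore $2\pi f_{ii}=|p_i|^2+|q_i|^2$, and the projection has spectral density $|q_i|^2/2\pi$. This gives (2.2). The other assertions follow directly from the definition of $p_i$ and $q_i$. ∎

The next fact is standard.

**Proposition 2.2.** *If $f(\cdot,\lambda)$ is continuous on an interval $I$ for every $\lambda$, then $\Lambda$ is continuous on $I\times\overline{\mathbb D}$.*

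*Proof.* By dominated convergence, the Fourier coefficients of $f(u,\cdot)$ are continuous in $u$. By (2.1) they have a summable bound independent of $u$. So $u\mapsto f(u,\cdot)$ is continuous in the norm of $\mathcal W$.

Consider the map $\Lambda\mapsto\Lambda\Lambda^*$ on real matrix functions in $\mathcal W_+$ that are lower triangular at $0$. Its derivative sends $\Delta$ to $\Lambda(Y+Y^*)\Lambda^*$, where $Y=\Lambda^{-1}\Delta$. This is a bijection onto the Hermitian matrix functions in $\mathcal W$ with real Fourier coefficients. The inverse function theorem and the uniqueness of the factor give the result. ∎

We define the *gain* by
$$w(u,\lambda)=\bigl\{(e^{F_1}-1)(e^{F_2}-1)\bigr\}^{1/2},$$
and the region of *strong feedback* by
$$\Omega=\bigl\{(u,\lambda)\in[0,1]\times[0,\pi]:\ \arcsin e^{-F_1/2}+\arcsin e^{-F_2/2}<\arccos|\rho(u)|\bigr\}.$$
When $\rho=0$, the condition defining $\Omega$ is $e^{-F_1}+e^{-F_2}<1$, or equivalently $w>1$. The quantity $1-e^{-F_i}$ is the share of the power of component $i$ attributed to the other component. So in this case feedback is strong where the two shares add up to more than one.

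## 3 Attainability of Local Granger Causality

We now regard $F_1$ and $F_2$ as given, and ask for a process that produces them.

### 3.1 A criterion for uncorrelated innovations

**Assumption 3.1.** The functions $F_1,F_2$ are positive and $C^\infty$ on $[0,1]\times\mathbb R$, and they are even and $2\pi$-periodic in $\lambda$. For each $u$, the equation $w(u,\lambda)=1$ has finitely many solutions modulo $2\pi$.

The last condition holds whenever $w(u,\cdot)$ is real-analytic and not identically one. Multiple solutions are allowed, so bands of strong feedback may appear, merge and disappear.

Fix $u$, and suppose that $\log w$ changes sign $2n$ times in a period. If $n\ge1$, label these *crossover frequencies* as
$$a_1<b_1<\dots<a_n<b_n<a_1+2\pi ,$$
so that $w\ge1$ on $J=\bigcup_j[a_j,b_j]$ and $w\le1$ on the rest $J^c$ of the period. Put
$$\theta(\lambda)=2\lambda+\widetilde{\log w}(\lambda),$$
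and consider the polynomial equation
$$\det\left[\frac{e^{\mathrm i\theta(b_j)}-\xi\,e^{\mathrm i\theta(a_k)}}{e^{\mathrm ib_j}-e^{\mathrm ia_k}}\right]_{j,k=1}^n=0.\tag{3.1}$$
By Lemma B.2 it has $n$ roots $\xi=e^{\mathrm i\omega_1},\dots,e^{\mathrm i\omega_n}$, counted with multiplicity, with $\omega_k\in[0,2\pi)$. Define
$$\iota(u)=\frac1{2\pi}\Bigl(\sum_{j=1}^n\{\theta(b_j)-\theta(a_j)\}-\sum_{k=1}^n\omega_k\Bigr).\tag{3.2}$$
If $n=0$, put $\iota(u)=0$ when $w\le1$, and $\iota(u)=2$ when $w\ge1$.

**Theorem 3.1.** *Suppose Assumption 3.1 holds, and fix $u$. Consider all pairs of Blaschke products $B_1,B_2$ for which*
$$B_1(z)+z^2\,\mathcal O[w](z)\,B_2(z)\tag{3.3}$$
*has no zero on the unit circle. The least possible number of zeros of (3.3) in $\mathbb D$ is $\iota(u)$, and it is attained by a real pair.*

In particular, $\iota(u)$ is a nonnegative integer. Our main result is the following.

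**Theorem 3.2.** *Suppose Assumption 3.1 holds. A regular bivariate locally stationary process with $\rho\equiv0$ and causality spectra $F_1,F_2$ exists if and only if*
$$\iota(u)=0\qquad\text{for every }u\in[0,1].$$
*In that case the marginal spectra $f_{11},f_{22}$ may be prescribed as arbitrary positive $C^\infty$ functions, even and periodic in $\lambda$. The coefficients $A(u,j)$ may be taken $C^\infty$ in $u$, apart from jumps at finitely many times.*

The first sum in (3.2) has a direct expression, which gives two simple tests.

**Corollary 3.3.** *Let $n\ge1$ and*
$$E=2|J|+\frac1{4\pi}\int_J\int_{J^c}\frac{\log w(u,\lambda)-\log w(u,\mu)}{\sin^2\{(\lambda-\mu)/2\}}\,d\mu\,d\lambda .$$
*Then $E<2\pi$ is sufficient for $\iota(u)=0$, and $E<2\pi n$ is necessary. For $n=1$ the two conditions coincide.*

The integrand is nonnegative. Hence a single band of strong feedback must cover less than half of the frequencies, and the gain cannot fall too steeply outside it.

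**Remark 3.4.** The restrictions disappear in two situations.

(i) They disappear after integration over frequency. Take
$$F_1=\log(1+e^{\alpha_1(u)+\kappa\cos\lambda}),\qquad F_2=\log(1+e^{\alpha_2(u)-\kappa\cos\lambda}).$$
Given any smooth curve in $(0,\infty)^2$, and $\kappa$ large enough, monotonicity and the implicit function theorem provide smooth $\alpha_1,\alpha_2<0$ for which the two local Granger causalities trace that curve. Then $w<1$, and formula (A.2) below with $B_1=B_2=1$ gives a smooth realization.

(ii) They disappear for two blocks of total dimension at least three. Let $h_i=\mathcal O[(e^{F_i}-1)^{1/2}]$. The factor
$$\begin{pmatrix}1&zh_1&0\\0&1&0\\zh_2&0&1\end{pmatrix}$$
realizes any smooth positive pair between the first coordinate and the other two, with the determinantal definition of Liu et al. (2021). Independent white noises can be appended. So the bivariate case is the only constrained one.

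### 3.2 Processes with a continuous spectrum

The class (2.1) allows jumps, but the inference theory of Liu et al. (2021) requires the spectrum to be smooth in time. Continuity imposes a restriction that cannot be seen at any single time. We say that a subset of $[0,1]\times[0,\pi]$ *sweeps* if it has a connected subset that meets both lines $\lambda=0$ and $\lambda=\pi$.

**Theorem 3.5.**

(i) *Consider a regular process, with arbitrary $\rho$, and a closed interval $I\subset[0,1]$. Suppose that $f(\cdot,\lambda)$ is continuous on $I$ for every $\lambda$, and that $F_1,F_2>0$ on $I\times[0,\pi]$. Then $\Omega\cap(I\times[0,\pi])$ does not sweep.*

(ii) *Conversely, let $K\subset[0,1]\times[0,\pi]$ be compact and suppose that it does not sweep. Then there is a regular process with $C^\infty$ coefficients, $\rho\equiv0$ and $0<F_1,F_2<\infty$, such that $K\subset\Omega$.*

Thus every sweep forces either a break in the spectrum or a point at which one direction of causality vanishes. On the other hand, by (ii), the size of the region is no obstacle. Feedback can be strong everywhere outside an arbitrarily thin corridor joining $u=0$ to $u=1$, even if the corridor doubles back in time.

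At a single time we obtain a sharp inequality between lagged and instantaneous causality.

**Corollary 3.6.** *Suppose that a regular process has $F_i(u,\lambda)\ge c_i>0$ for all $\lambda$ and $i=1,2$. Then*
$$|\rho(u)|\ \ge\ \sqrt{(1-e^{-c_1})(1-e^{-c_2})}-e^{-(c_1+c_2)/2}.$$
*Whenever the right side is positive, it is the infimum of $|\rho(u)|$ over such processes.*

For $c_1=c_2=c$ the bound is $1-2e^{-c}$. So causality above $\log2$ in both directions and at all frequencies forces correlated innovations.

## 4 Examples

### 4.1 A sharp threshold with several bands

Let $F_1=F_2=\log(1+e^{\kappa\cos n\lambda})$ with $\kappa>0$ and $n\ge2$. Then $\theta=2\lambda+\kappa\sin n\lambda$, and the first sum in (3.2) equals $2\pi+2n\kappa$. The crossover frequencies satisfy $e^{\mathrm ina_j}=-\mathrm i$ and $e^{\mathrm inb_j}=\mathrm i$.

In the notation of Appendix B, $U[e^{\mathrm i\theta}]=e^{2\mathrm i\kappa}U[z^2]$. The operator $U[z^2]$ fixes the monomials of degree less than $n-2$ and changes the signs of $z^{n-2}$ and $z^{n-1}$. Hence
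$$\iota=(n-2)\Bigl\lfloor\frac\kappa\pi\Bigr\rfloor+2\Bigl\lfloor\frac\kappa\pi+\frac12\Bigr\rfloor .$$
The pair is therefore attainable with $\rho=0$ if and only if $\kappa<\pi/2$, whatever the value of $n$. Neither test of Corollary 3.3 finds this threshold.

### 4.2 Smooth spectra that force structural breaks

Fix $N\ge1$, put $c(u)=\cos N\pi u$, and let $F_1=F_2=\log(1+w)$ with
$$\log w(u,\lambda)=\frac1{10}\Bigl\{\frac1{16}-\bigl(\cos\lambda-c(u)\bigr)^2\Bigr\}.$$
With $\rho=0$, feedback is strong exactly where $|\cos\lambda-c|<1/4$. We have $\theta=2\lambda+(2c\sin\lambda-\frac12\sin2\lambda)/10$, so $|\theta-2\lambda|\le1/4$.

Take $B_1=1$. If $|c|\ge1/2$, take $B_2=1$. The function $we^{\mathrm i\theta}$ can be real and negative only where $|\cos\lambda|\le1/8$, and there $w<1$. If $|c|<1/2$, take $B_2=-1$. The function $-we^{\mathrm i\theta}$ can be real and negative only where $|\cos\lambda|\ge\cos(1/8)$, and again $w<1$. In both cases the boundary values of (3.3) avoid $(-\infty,0]$, so (3.3) has no zeros. Thus $\iota\equiv0$, and the pair is attainable with constant marginal spectra.

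However, over each open time interval $((k-1)/N,k/N)$, the set $\{|\cos\lambda-c|\le1/10\}$ contains a path from $\lambda=0$ to $\lambda=\pi$. By Theorem 3.5, every regular realization with $\rho\equiv0$ has at least $N$ times of discontinuity. The inequalities along these paths are strict, so the same holds for every regular process whose $(F_1,F_2,\rho)$ is uniformly close enough to the given triple.

In the realization with constant marginal spectra, the breaks occur in the cross-spectrum alone, although both causality spectra are real-analytic.

## 5 Conclusion

The two directions of local Granger causality cannot be specified separately. For uncorrelated innovations, and under Assumption 3.1, their compatibility is decided by the integer (3.2). For continuously evolving processes, a winding number adds a restriction that links different times.

Two problems remain open. We have no exact criterion for prescribed surfaces when $\rho\ne0$, although Theorem 3.5(i) and Corollary 3.6 apply there. Also, Theorem 3.5 characterizes the sets on which strong feedback can be imposed continuously, but it does not give the least number of jumps for a fully prescribed pair.

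## A Proofs

We call the crossover frequencies *nodes*, and we identify $\lambda$ with $z=e^{\mathrm i\lambda}$ when evaluating functions on the circle. For a real-valued function $\varphi$, put
$$[\varphi]=\sum_{j=1}^n\{\varphi(b_j)-\varphi(a_j)\}.$$
For Blaschke products $B_1,B_2$ with continuous arguments $\beta_1,\beta_2$ on $\mathbb R$, define
$$C(B_1,B_2)=[\beta_2]+2\pi\deg B_1-[\beta_1].$$
This is the increase of $\beta_2$ over $J$ plus the increase of $\beta_1$ over $J^c$.

Appendix B attaches to each unimodular function $G$ on the nodes a unitary operator $U[G]$, and a number $\sigma[G]$, the sum of the arguments in $[0,2\pi)$ of its eigenvalues. By Lemma B.2,
$$2\pi\iota=[\theta]-\sigma[e^{\mathrm i\theta}]\in2\pi\mathbb Z .$$

### A.1 Proof of Theorem 3.1

Let $Z$ be the number of zeros of (3.3) in $\mathbb D$. On the circle put
$$L=z^2\mathcal O[w]B_2/B_1=we^{\mathrm i\Phi},\qquad\Phi=\theta+\beta_2-\beta_1 .$$
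The function (3.3) has no zero on the circle exactly when $L\ne-1$ there. In that case $Z$ equals $\deg B_1$ plus the winding number of $1+L$. We assume $n\ge1$ until Step 6.

*Step 1: counting zeros.* At each node write $L=e^{\mathrm ix}$ with $|x|<\pi$.

On an arc of $J^c$ we have $\operatorname{Re}(1+L)>0$, and the principal argument of $1+L$ at a node is $x/2$. So these arcs contribute $-[x]/2$ to the increase of $\arg(1+L)$.

On $J$ write $1+L=L(1+1/L)$. Here $\operatorname{Re}(1+1/L)>0$, and the principal argument of $1+1/L$ at a node is $-x/2$. So $J$ contributes $[\Phi]-[x]/2$. Therefore
$$2\pi Z=[\theta]+C(B_1,B_2)-[x].\tag{A.1}$$
The right side of (A.1) is defined, and lies in $2\pi\mathbb Z$, as soon as $L\ne-1$ at the nodes.

*Step 2: the lower bound.* For small $\varepsilon>0$, let $x^*=\pi-\varepsilon$ at the $b_j$ and $x^*=-\pi+\varepsilon$ at the $a_j$. Then $U[e^{\mathrm ix^*}]$ is the scalar $e^{\mathrm i(2\pi-2\varepsilon)}$, so $\sigma[e^{\mathrm ix^*}]=[x^*]$.

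Choose $\varepsilon$ with $|x|\le\pi-\varepsilon$ at all nodes. Then $x^*-x\in[0,2\pi)$ at the $b_j$, and $x-x^*\in[0,2\pi)$ at the $a_j$. Lemma B.1, applied to the two factors in the definition of $U$, gives $\sigma[e^{\mathrm i(x^*-x)}]\le[x^*]-[x]$. By (B.1),
$$[x^*]=\sigma[e^{\mathrm ix^*}]\le\sigma[e^{\mathrm ix}]+[x^*]-[x].$$
Since $e^{\mathrm ix}=e^{\mathrm i\theta}B_2/B_1$ at the nodes, (B.1) and Lemma B.3 now yield
$$[x]\le\sigma[e^{\mathrm ix}]\le\sigma[e^{\mathrm i\theta}]+C(B_1,B_2).$$
Substitution in (A.1) gives $Z\ge\iota$.

*Step 3: interpolation.* Since $w$ is even, no node equals $0$ or $\pi$ modulo $2\pi$, and the reflection $\lambda\mapsto-\lambda$ exchanges the two kinds of nodes. So $n$ nodes lie in $(0,\pi)$. Let $G$ be unimodular on the nodes, with $G(-\nu)=\overline{G(\nu)}$. We claim that $G$ is a limit, on the nodes, of quotients $B_2/B_1$ of real Blaschke products with $\deg B_1+\deg B_2\le n$.

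For a nonzero real polynomial $r$ of degree at most $n$, put $R_r(z)=z^nr(1/z)/r(z)$. This is a real rational function of degree at most $n$, unimodular on the circle. In lowest terms it is therefore a quotient of the required kind.

For each node $\nu\in(0,\pi)$, choose a unimodular $\zeta_\nu$ with $e^{\mathrm in\nu}\bar\zeta_\nu/\zeta_\nu=G(\nu)$. The conditions $r(e^{\mathrm i\nu})\in\mathbb R\zeta_\nu$ are $n$ real linear equations in $n+1$ unknowns, so they have a solution $r\ne0$. At every node where $r$ does not vanish, $R_r=G$.

The nodes where $r$ vanishes form a symmetric set with at most $n$ elements. Lagrange interpolation gives a real polynomial $r_1$ of degree less than $n$ that equals $\zeta_\nu$ at those of them lying in $(0,\pi)$. For $\delta\ne0$, the function $R_{r+\delta r_1}$ equals $G$ at these nodes and their reflections. At the other nodes it tends to $G$ as $\delta\to0$. This proves the claim.

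*Step 4: attaining the bound at the nodes.* Choose $\varepsilon>0$ with $\omega_k+2\varepsilon<2\pi$ for all $k$, and take $G=e^{\mathrm i(x^*-\theta)}$. This has the symmetry required in Step 3. Moreover
$$U[G]=e^{\mathrm i(2\pi-2\varepsilon)}\,U[e^{-\mathrm i\theta}].$$
By Lemma B.2, the eigenvalues of $U[G]$ have arguments $2\pi-2\varepsilon-\omega_k\in(0,2\pi)$. Hence $1$ is not an eigenvalue, and $\sigma[G]=[x^*]-\sum_k\omega_k$.

Take quotients $B_2/B_1\to G$ from Step 3. Eventually $1$ is not an eigenvalue of $U[B_2/B_1]$. The equality case of Lemma B.3 then gives
$$C(B_1,B_2)=\sigma[B_2/B_1]\longrightarrow\sigma[G].$$
Also $x\to x^*$. So the right side of (A.1) tends to $[\theta]-\sum_k\omega_k=2\pi\iota$. As it lies in $2\pi\mathbb Z$, it eventually equals $2\pi\iota$. Fix such a pair.

*Step 5: points of tangency.* It may still happen that $L=-1$ at some of the finitely many points $\tau$ where $w=1$ without a change of sign. These points form a symmetric set. For each of them consider the Blaschke factor
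$$\frac{t-ze^{-\mathrm i\tau}}{1-tze^{-\mathrm i\tau}},\qquad0<t<1 .$$
It equals $-1$ at $e^{\mathrm i\tau}$. As $t\uparrow1$, it tends to $1$ uniformly on closed arcs not containing $e^{\mathrm i\tau}$.

Multiply $B_2$ by this factor if $\tau\in J^c$, and multiply $B_1$ by it if $\tau\in J$. The new products are real. For $t$ near $1$, we have $L\neq-1$ at every point where $w=1$, and hence on the whole circle. The changes in $C$ and $[x]$ tend to zero, so the right side of (A.1) keeps the value $2\pi\iota$. Thus $Z=\iota$.

*Step 6: the case $n=0$.* If $w\le1$ and $L\ne-1$, then $1+L$ has winding number zero, so $Z=\deg B_1$. If $w\ge1$ and $L\ne-1$, then $1+L$ has the same winding number as $L$, so $Z=2+\deg B_2$. Start from $B_1=B_2=1$, and insert the factors of Step 5 into $B_2$ in the first case and into $B_1$ in the second. This attains the minima $0$ and $2$. ∎

### A.2 Proof of Theorem 3.2

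*Necessity.* Fix $u$. Since $\rho=0$, Proposition 2.1 gives $\det\Lambda=p_1p_2+q_1q_2$. Regularity and $0<F_i<\infty$ imply that none of $p_1,p_2,q_1,q_2$ vanishes on the circle. So each has finitely many zeros in $\mathbb D$. As $q_1(0)=q_2(0)=0$, we can write
$$p_1p_2=B_1g_1,\qquad q_1q_2=z^2B_2g_2 ,$$
where $B_1,B_2$ are Blaschke products and $g_1,g_2$ are continuous and zero-free on $\overline{\mathbb D}$.

By (2.2), $|g_2/g_1|=w$ on the circle. Hence $g_2/g_1$ is a unimodular constant times $\mathcal O[w]$, and we absorb the constant into $B_2$. Then (3.3) equals $\det\Lambda/g_1$, which is zero-free on $\overline{\mathbb D}$. Theorem 3.1 gives $\iota(u)=0$.

*Sufficiency.* For each $u$, Theorem 3.1 supplies a real pair for which (3.3) is zero-free on $\overline{\mathbb D}$. Since $\mathcal O[w]$ is jointly continuous in $(u,z)$, the same pair works in a neighborhood of $u$. By compactness, $[0,1]$ splits into finitely many intervals such that one pair works on the closure of each.

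Put $h_i=\mathcal O[(e^{F_i}-1)^{1/2}]$ and $d_i=\mathcal O[(2\pi f_{ii}e^{-F_i})^{1/2}]$, so that $h_1h_2=\mathcal O[w]$. On each interval define
$$\Lambda(u,z)=\begin{pmatrix}d_1&0\\0&d_2\end{pmatrix}\begin{pmatrix}B_1&-zh_1B_2\\zh_2&1\end{pmatrix}.\tag{A.2}$$
Its determinant is $d_1d_2$ times (3.3), so it has no zeros on $\overline{\mathbb D}$. The matrix $\Lambda(u,0)$ is diagonal. Up to the signs of its columns, (A.2) is therefore the normalized factor of $\Lambda\Lambda^*/2\pi$, and $\rho=0$.

By (2.2), the causality spectra are $F_1$ and $F_2$. On the circle, the squared norm of row $i$ is $|d_i|^2e^{F_i}=2\pi f_{ii}$, as prescribed.

Let $A(u,j)$ be the Taylor coefficients of (A.2), and put $A_{t,T}(j)=A(t/T,j)$. On each closed interval, $\Lambda$ is jointly smooth in $(u,z)$ up to the boundary of the disk. Hence the coefficients and their $u$-derivatives are $O(j^{-2})$, which gives (2.1). Regularity follows by compactness. ∎

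### A.3 Proof of Corollary 3.3

For smooth $v$,
$$\tilde v'(\lambda)=\frac1{4\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\frac{v(\lambda)-v(\mu)}{\sin^2\{(\lambda-\mu)/2\}}\,d\mu ,$$
where the principal value converges uniformly in $\lambda$. Take $v=\log w$ and integrate over $\lambda\in J$. The contribution of $J\times J$ vanishes by antisymmetry, so $[\theta]=E$. The assertions follow because $\iota$ is a nonnegative integer and $0\le\sum_k\omega_k<2\pi n$. ∎

### A.4 Proof of Theorem 3.5

(i) Define
$$Q(u,z)=\frac{s\,q_1q_2}{\det\Lambda}.$$
By Proposition 2.2, $Q$ is continuous on $I\times\overline{\mathbb D}$. For each $u$ it is holomorphic and real, with a zero of order at least two at the origin. Since $F_1,F_2>0$, it has no zero on the circle.

Hence $Q(u,e^{\mathrm i\lambda})$ has a continuous argument $\psi$ on the rectangle $I\times[0,\pi]$. On the edges $\lambda=0$ and $\lambda=\pi$ the values of $Q$ are real, so $\psi$ is constant on each of these edges. By the argument principle and the symmetry $Q(u,\bar z)=\overline{Q(u,z)}$, the two constants differ by $\pi$ times the number of zeros of $Q(u,\cdot)$ in $\mathbb D$. So they differ by at least $2\pi$.

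Put $\gamma_i=\arcsin e^{-F_i/2}$, so that $|p_i/q_i|=\tan\gamma_i$. By (2.3),
$$\Bigl|\frac1Q-1\Bigr|\le\tan\gamma_1\tan\gamma_2+\frac{|\rho|}s(\tan\gamma_1+\tan\gamma_2)=1-\frac{\sin(\arccos|\rho|-\gamma_1-\gamma_2)}{s\cos\gamma_1\cos\gamma_2}.$$
On $\Omega$ the right side is less than $1$, and so $\operatorname{Re}Q>0$. On a connected subset of $\Omega$, the argument $\psi$ therefore stays in one interval of length $\pi$. Such a subset cannot meet both edges.

(ii) If no connected subset of a compact metric space meets both of two disjoint closed sets, then the space is the union of two disjoint closed sets that contain them respectively (Nadler, 1992, Theorem 5.2). Apply this to $K$ and its intersections with the two edges. We obtain disjoint compact sets $K_0\supset\{\lambda=0\}$ and $K_1\supset\{\lambda=\pi\}$ whose union contains $K$.

Choose a smooth function $\chi$ on the rectangle, equal to $0$ near $K_0$ and to $2\pi$ near $K_1$. Then $\chi-2\lambda$ extends to a smooth odd $2\pi$-periodic function $\sum_{k\ge1}\chi_k(u)\sin k\lambda$. Put $H(u,z)=\sum_{k\ge1}\chi_k(u)z^k$ and
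$$\Lambda(u,z)=\begin{pmatrix}1-mz^2e^{H}&-mze^{H}\\z&1\end{pmatrix},$$
where the constant $m>0$ is so large that $|me^H|>1$ on the circle for every $u$.

Then $\det\Lambda=1$ and $\Lambda(u,0)$ is the identity. As in Section A.2, this defines a regular process with smooth coefficients and $\rho\equiv0$. No entry vanishes on the circle, so $0<F_i<\infty$.

The function $y=mz^2e^H$ has argument $\chi$ on the circle, so it is real and greater than $1$ on $K$. There $w=|y|/|1-y|>1$, and thus $K\subset\Omega$. ∎

### A.5 Proof of Corollary 3.6

Put $\gamma_i=\arcsin e^{-c_i/2}$. Theorem 3.5(i) with $I=\{u\}$ shows that some frequency lies outside $\Omega$. Hence $\arccos|\rho|\le\gamma_1+\gamma_2$. This gives $|\rho|\ge\cos(\gamma_1+\gamma_2)$, which is the stated bound.

For sharpness, suppose that $\gamma_1+\gamma_2<\pi/2$, and take $0<\gamma_i'<\gamma_i$. Consider the stationary process with factor
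$$\Lambda(z)=\begin{pmatrix}\cos\gamma_1'&-\sin\gamma_1'\\ \cos\gamma_2'&\sin\gamma_2'\end{pmatrix}\begin{pmatrix}1&mz\\0&1\end{pmatrix}.$$
Its determinant is a nonzero constant, and $\rho=\cos(\gamma_1'+\gamma_2')$.

By (2.2), $e^{-F_i}$ is the squared cosine of the angle between row $i$ of $\Lambda(e^{\mathrm i\lambda})$ and row $i$ of $\Lambda(0)$. This description is unchanged by the rotation that normalizes $\Lambda(0)$. As $m\to\infty$, the complex lines spanned by both rows of $\Lambda(e^{\mathrm i\lambda})$ tend uniformly to the line spanned by $(0,1)$. So $e^{-F_i}\to\sin^2\gamma_i'<e^{-c_i}$ uniformly, and $F_i\ge c_i$ for large $m$. Now let $\gamma_i'\uparrow\gamma_i$. ∎

## B Unitary operators attached to the crossover frequencies

For a unitary operator $U$ on an $n$-dimensional space, let $\sigma(U)$ be the sum of the arguments of its eigenvalues, each taken in $[0,2\pi)$. If $1$ is not an eigenvalue, then $\sigma$ is continuous at $U$ and $\sigma(U)+\sigma(U^{-1})=2\pi n$. The first lemma is classical, and we include its proof.

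**Lemma B.1.** *For unitary $U$ and $V$, we have $\sigma(UV)\le\sigma(U)+\sigma(V)$.*

*Proof.* By the spectral theorem it suffices to treat $U=U_t=I+(e^{\mathrm it}-1)vv^*$, with $\|v\|=1$ and $0<t<2\pi$. Let $\alpha_1<\dots<\alpha_d$ in $[0,2\pi)$ be the arguments of the distinct eigenvalues of $V$ whose eigenspaces are not orthogonal to $v$. Let $\mu_k>0$ be the squared norms of the corresponding projections of $v$.

These projections span a $d$-dimensional subspace invariant under $V$ and $U_t$. On its orthogonal complement, $U_tV=V$. On the subspace itself, the determinant formula for a rank-one perturbation shows that $e^{\mathrm i\phi}$ is an eigenvalue of $U_tV$ whenever
$$\sum_{k=1}^d\mu_k\cot\frac{\phi-\alpha_k}2=\cot\frac t2 .$$
The left side decreases from $+\infty$ to $-\infty$ on each interval $(\alpha_k,\alpha_{k+1})$, where $\alpha_{d+1}=\alpha_1+2\pi$. So each interval contains one root $\phi_k(t)$, and these give all $d$ eigenvalues.

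The roots are continuous in $t$, and $\phi_k(0+)=\alpha_k$. Comparing determinants gives $\sum_k(\phi_k(t)-\alpha_k)=t$. Reducing the $\phi_k$ modulo $2\pi$ can only decrease their sum. ∎

Let $\mathcal P$ be the space of complex polynomials of degree less than $n$. For a unimodular function $G$ on the nodes, let $M_a(G)$ be the operator on $\mathcal P$ that multiplies the values at the points $e^{\mathrm ia_j}$ by $G(a_j)$. Define $M_b(G)$ in the same way with the points $e^{\mathrm ib_j}$, and put
$$U[G]=M_a(G)^{-1}M_b(G),\qquad\sigma[G]=\sigma(U[G]).$$

**Lemma B.2.** *There is an inner product on $\mathcal P$ for which all $M_a(G)$ and $M_b(G)$ are unitary. The operator $U[1/G]$ is similar to $U[G]^{-1}$, and*
$$\sigma[G_1G_2]\le\sigma[G_1]+\sigma[G_2].\tag{B.1}$$
*Moreover, $\det U[e^{\mathrm i\varphi}]=e^{\mathrm i[\varphi]}$, and the eigenvalues of $U[e^{\mathrm i\theta}]$ are the roots of (3.1).*

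*Proof.* Let
$$P(\lambda)=\prod_{j=1}^n\sin\frac{\lambda-a_j}2\,\sin\frac{\lambda-b_j}2 .$$
This is a trigonometric polynomial of degree $n$. Its derivative has one sign at all the $a_j$ and the opposite sign at all the $b_j$.

For $y\in\mathcal P$, the function $|y(e^{\mathrm i\lambda})|^2$ is a trigonometric polynomial of degree less than $n$. Its quotient by $P$ extends to a periodic meromorphic function that tends to zero as $\operatorname{Im}\lambda\to\pm\infty$. So the residues in a period sum to zero, that is,
$$\sum_j\frac{|y(e^{\mathrm ia_j})|^2}{|P'(a_j)|}=\sum_j\frac{|y(e^{\mathrm ib_j})|^2}{|P'(b_j)|}.$$
This common value is the required squared norm.

Next, $U[1/G]=M_a(G)\,U[G]^{-1}M_a(G)^{-1}$ and
$$U[G_1G_2]=\bigl\{M_a(G_1)^{-1}U[G_2]M_a(G_1)\bigr\}\,U[G_1].$$
So (B.1) follows from Lemma B.1. The formula for the determinant is immediate.

Finally, let $\ell_k$ be the Lagrange basis of $\mathcal P$ for the points $e^{\mathrm ia_k}$. The value of $\{M_b(G)-\xi M_a(G)\}\ell_k$ at $e^{\mathrm ib_j}$ is $\{G(b_j)-\xi G(a_k)\}\ell_k(e^{\mathrm ib_j})$. Up to nonzero row and column factors, $\ell_k(e^{\mathrm ib_j})$ equals $1/(e^{\mathrm ib_j}-e^{\mathrm ia_k})$. Taking $G=e^{\mathrm i\theta}$ gives (3.1). ∎

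**Lemma B.3.** *For any Blaschke products $B_1,B_2$,*
$$\sigma[B_2/B_1]\le C(B_1,B_2).$$
*Equality holds if $\deg B_1+\deg B_2\le n$ and $1$ is not an eigenvalue of $U[B_2/B_1]$.*

*Proof.* Consider one factor $B=(z-\alpha)/(1-\bar\alpha z)$, with continuous argument $\beta$. This argument is strictly increasing and gains $2\pi$ over a period, so $0<[\beta]<2\pi$.

If $y=(1-\bar\alpha z)y_1$ with $\deg y_1\le n-2$, then $M_a(B)y=M_b(B)y=(z-\alpha)y_1$. Thus $U[B]$ is the identity on a subspace of dimension $n-1$. Its remaining eigenvalue is its determinant $e^{\mathrm i[\beta]}$. Hence $\sigma[B]=[\beta]$ and $\sigma[1/B]=2\pi-[\beta]$.

Constant factors do not affect $U$. With $d=\deg B_1+\deg B_2$, repeated use of (B.1) gives
$$\sigma[B_2/B_1]\le C(B_1,B_2),\qquad\sigma[B_1/B_2]\le2\pi d-C(B_1,B_2).$$
Under the additional hypotheses, the left sides add up to $2\pi n$, while the right sides add up to $2\pi d\le2\pi n$. So both inequalities are equalities. ∎
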